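\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pool}{\mathcal{P}}

\title{The Lower Limits of Sampling for Cutting Planes\\ in Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples a cutting plane needs in best subset selection with a Gaussian design, $p$ features, $k$ coefficients equal to $\pm1$, and weak noise and regularization. Suppose that cuts are built from $T$ batches of $n$ samples, and let $s>1$ solve $T(s-1-\log s)=2\log(p/k)$. We prove a sharp transition at $n^*=(1+s)k$. Above it, one cut per batch closes the optimality gap asymptotically. Below it, $e^{\Omega(k)}$ cuts are necessary, however they are chosen. Thus a fixed sample needs size $2k\log(p/k)$, while resampling lowers the limit to $2k$. For $k\ll n<n^*$ we also find the exact exponent: the cost of closing the gap approaches $\exp(\frac k2(n^*/n-1))$ cuts. The lower bounds are unconditional and extend to branch-and-bound with arbitrary disjunctions. Finally, we give a stochastic cutting-plane algorithm that works from any start with $O(k)$ samples per cut.
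\end{abstract}

\section{Introduction}
Outer approximation is one of the main exact methods for the sparse regression problem
\[
\min_{\|w\|_0\le k}\ \frac1N\|y-Xw\|^2+\lambda\|w\|^2,\qquad X\in\R^{N\times p}.
\]
It writes the objective as a convex function of the support indicator $z\in\{0,1\}^p$, and repeatedly minimizes a maximum of tangent planes by mixed-integer linear optimization (MILO). Bertsimas and Van Parys \cite{BVP} introduced this approach. They observed that its running time drops abruptly once the number of samples passes a critical value.

When $N$ is large, computing the tangent planes becomes expensive. Bertsimas and Li \cite{BL} therefore proposed stochastic cutting planes, in which each cut uses a new random batch of $n\ll N$ samples. Their experiments raise two questions. The first is how small $n$ can be; they suggest that $O(N^{1/3})$ is enough in practice. The second is why drawing a new batch for each cut does better than solving the problem on one batch, as they report for support vector machines. Their convergence theorem does not settle these questions, because it allows as many cuts as there are supports.

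In this paper we answer both questions for sparse regression with a Gaussian design. Given $T$ batches of size $n$, we ask for the least number of cuts that closes the optimality gap. Our contributions are as follows.
\begin{enumerate}
\item We locate the phase boundary exactly. It is the curve
\begin{equation}\label{eq:curve}
T\,\psi(n/k-1)=2\log(p/k),\qquad n>2k,\qquad\text{where }\psi(x)=x-1-\log x.
\end{equation}
On one side $T$ cuts suffice, and on the other exponentially many are needed. The critical batch size falls from $2k\log(p/k)$ at $T=1$ to $2k$ for large $T$. It does not involve $N$.
\item For $n\gg k$ we compute the exact exponential rate of the number of cuts in the hard phase. The case $T=1$ is the ordinary full-data problem, and there the lower bound also holds for every branch-and-bound tree built on the same relaxation.
\item We give an algorithm in which the master problem itself finds the support from batches of size $O(k)$, using $O(\log p\log k)$ cuts.
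\end{enumerate}
In particular, at $n=3k$ about $6.6\log(p/k)$ cuts from new batches achieve what no subexponential number of cuts from a single batch can.

\subsection{Structure}
Section \ref{sec:form} defines the cuts and the data model. Section \ref{sec:results} states the results and their consequences for the choice of sample size. The proofs are in the appendices.

\subsection{Literature}
Outer approximation is due to Duran and Grossmann \cite{DG} and Fletcher and Leyffer \cite{FL}. Exponential lower bounds are known for specially constructed instances \cite{HBO}, in the oracle model \cite{BJKM}, and for general branch-and-bound on certain linear problems \cite{DDM}. As in \cite{DDM}, we bound the fraction of integer points that one piece of a proof can handle.

The closest positive result is that of Pilanci, Wainwright and El Ghaoui \cite{PWE}. They show that the continuous relaxation used here is exact for Gaussian designs once $n$ exceeds an unspecified multiple of $k\log p$. This corresponds to the easy side of \eqref{eq:curve} at $T=1$. The quantity $2k\log(p/k)$ is the threshold for $\ell_1$ minimization \cite{DT}, and $2k\log(p-k)$ is the threshold for exact support recovery by the Lasso \cite{W}. At high signal-to-noise ratio, recovery is statistically possible with far fewer samples \cite{GZ}. Overlap gaps \cite{GZ} and low-degree bounds \cite{FP} give evidence that the intermediate regime is hard. They do not bound the number of cuts of a method that solves an NP-hard master problem at every step. We know of no earlier exponential lower bound on that number in this model, and of no earlier threshold for $T>1$.

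We borrow three ideas. The dual vector $\alpha^*$ below is the certificate of Fuchs \cite{Fu}. The hard supports in Appendix \ref{app:exp} come from a damped, randomized matching pursuit \cite{MZ}, similar to the encoder in \cite{VST}. Algorithm \ref{alg} uses a one-step correction in the spirit of debiased estimation \cite{ZZ}.

\section{Problem Formulation}\label{sec:form}
Let $\Z=\{z\in\{0,1\}^p:\sum_jz_j=k\}$, and identify $z$ with its support. For a batch $B=(X,y)$ with $n$ rows and columns $X_j$, define on $[0,1]^p$ the convex function
\begin{equation}\label{eq:f}
f(z;B)=\min_w\Big\{\frac{\|y-Xw\|^2}{\lambda n}+\sum_j\frac{w_j^2}{z_j}\Big\}
=y^\top\Big(\lambda nI+\sum_jz_jX_jX_j^\top\Big)^{-1}y .
\end{equation}
This is the perspective relaxation. It equals the objective of \cite{BL} with $\gamma=1/(\lambda n)$, divided by $\lambda$. It is the maximum over $\alpha\in\R^n$ of
\begin{equation}\label{eq:cut}
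\ell_\alpha(z)=2y^\top\alpha-\lambda n\|\alpha\|^2-\sum_jz_jv_j^2,\qquad v=X^\top\alpha .
\end{equation}
We call every such function a \emph{cut from $B$}. This includes the tangent planes at all integer and fractional points. Any affine minorant of $f(\cdot\,;B)$ on $\operatorname{conv}\Z$ is dominated there by one of them.

We are given disjoint batches $B_1,\dots,B_T$ of $n$ samples each. A family $\mathcal L$ of cuts from these batches defines the master problem $\min_{z\in\Z}\max_{\ell\in\mathcal L}\ell(z)$. Any number of cuts may come from the same batch, and they may depend on all the data. Put $L=\log(p/k)$, with natural logarithms throughout.

\begin{assumption}[Gaussian Design]\label{a1}
In each batch $y=X\beta+\sigma e$, and all entries of $X$ and $e$ in all batches are independent standard normal. The vector $\beta\in\{0,\pm1\}^p$ has support $S^*$ of size $k$, with indicator $z^*$.
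\end{assumption}
\begin{assumption}[Scaling]\label{a2}
As $p\to\infty$, we have $k/\log p\to\infty$, $p/k\to\infty$ and $\log T=o(k)$, and $T/L$ has a limit in $[0,\infty]$.
\end{assumption}
\begin{assumption}[Weak Ridge and Noise]\label{a3}
$\lambda>0$, $\lambda\to0$ and $\sigma^2=o(\lambda^2k)$.
\end{assumption}
Under Assumption \ref{a2}, $e^{ck}$ is superpolynomial in $p$. A parameter $\lambda$ satisfying Assumption \ref{a3} exists whenever the signal-to-noise ratio $k/\sigma^2$ diverges. We write ``w.h.p.'' for probability tending to one, and $c,C$ for positive constants. Let $m(z)=|S^*\setminus z|$. In each batch put
\[
G=X_{S^*}^\top X_{S^*},\qquad \alpha^*=X_{S^*}G^{-1}\beta .
\]

\begin{lemma}\label{lem:basic}
If $n\ge5k/4$, then w.h.p.\ the following hold uniformly over the batches.
\begin{enumerate}
\item[(i)] $cnI\preceq G\preceq CnI$ and $\|\alpha^*\|^2=(1+o(1))k/(n-k)$.
\item[(ii)] $\|e\|^2$, $\|y\|^2/k$ and all $\|X_j\|^2$ equal $(1+o(1))n$.
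\item[(iii)] The tangent plane at $z^*$ has $\|\alpha\|^2\le(1+o(1))k/(n-k)$ and $\|v_{S^*}-\beta\|^2=o(k)$. Moreover $f(z^*;B)=(1+o(1))k$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:basic}. By (iii), the true support has value $(1+o(1))k$, both on a batch and on the full data. This motivates the definition
\[
K(h)=\min\Big\{|\mathcal L|:\ \min_{z\in\Z}\max_{\ell\in\mathcal L}\ell(z)\ge hk\Big\},\qquad 0<h<1,
\]
with $\min\emptyset=\infty$. It is the number of cuts needed to bring the relative gap to $1-h$.

\section{Theoretical Results}\label{sec:results}
\subsection{The Phase Transition}
Let $s>1$ be the solution of $T\psi(s)=2L$, and define
\[
n^*=(1+s)k .
\]
Then $n^*\sim2kL/T$ if $T=o(L)$, and $n^*\sim2k$ if $T/L\to\infty$.

\begin{theorem}\label{thm:phase}
Fix $\epsilon\in(0,1/4]$ and let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] Let $n\ge(1+\epsilon)n^*$, and take the $T$ tangent planes at $z^*$, one from each batch. W.h.p.\ the master problem has value $(1+o(1))k$, and all its solutions have $m(z)=o(k)$. In particular $K(h)\le T$ for every fixed $h<1$.
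\item[(b)] Let $n\le(1-\epsilon)n^*$. There is $c>0$ such that w.h.p.\ $K(1-c)\ge e^{ck}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:phase}. The curve has a simple explanation. In the tangent plane at $z^*$, dropping a true feature raises the cut by about $1$. Adding a spurious feature lowers it by $k/(n-k)$ times a $\chi^2_1$ variable. Among $p$ features, about $k$ are lucky enough for this variable to average $s$ over the $T$ batches. The two effects balance at $n-k=sk$. Part (b) says that no other choice of cuts moves this point.

\subsection{The Number of Cuts in the Hard Phase}
\begin{theorem}\label{thm:exp}
Let Assumptions \ref{a1}--\ref{a3} hold, with $n/k\to\infty$ and $n/n^*\to\rho$. Fix $h$ with $0<\rho<h<1$. Then w.h.p.
\[
\log K(h)\ \ge\ \frac k2\log\big(1-h+h\,e^{1/\rho-1/h}\big)-o(k).
\]
If also $\lambda=o(k/n)$, then equality holds up to $o(k)$.
\end{theorem}
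The proof is in Appendix \ref{app:exp}. The rate vanishes at $h=\rho$ and tends to $\frac k2(1/\rho-1)$ as $h\to1$. The lower bounds in both theorems discard the term $\lambda n\|\alpha\|^2$ in \eqref{eq:cut}. They therefore hold for all $\lambda$ at once, and use only $\sigma^2=o(k)$.

Many solvers strengthen \eqref{eq:f} by constraints $|w_j|\le Mz_j$ \cite{BKM,HMS}. This replaces $v_j^2$ in \eqref{eq:cut} by $\max_{|w|\le M}(2wv_j-w^2)$. It does not remove the hard phase.

\begin{prop}\label{prop:bigM}
In the setting of Theorem \ref{thm:exp}, allow the strengthened cuts with any $M\ge1$. There is $c>0$ such that w.h.p.\ $K(h)\ge e^{ck}$ still holds.
\end{prop}

\begin{corollary}\label{cor:bb}
Let $T=1$. Suppose that compact convex sets $Z_1,\dots,Z_q\subseteq[0,1]^p$ cover $\Z$, and that $f(\cdot\,;B_1)\ge hk$ on each of them. Then $q\ge K(h)$. Hence the lower bounds above apply to the number of leaves of any branch-and-bound tree on the corresponding relaxation, with arbitrary disjunctions in $z$.
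\end{corollary}
\begin{proof}
The function $\ell_\alpha(z)$ is affine in $z$ and strongly concave in $\alpha$. By the minimax theorem, for each $i$ a single cut is at least $hk$ on all of $Z_i$.
\end{proof}

\subsection{An Algorithm with $O(k)$ Samples per Cut}
Theorem \ref{thm:phase}(a) uses the cuts of \cite{BL}, but places them at an incumbent that is already correct. Algorithm \ref{alg} needs no such incumbent. It changes the dual vector so that $v$ estimates $\beta$ both on and off the current support.

\begin{algorithm}[ht]
\caption{Stochastic cutting planes with debiased cuts.}\label{alg}
\begin{algorithmic}[1]
\State $z_1\gets$ any point of $\Z$; \ $\mathcal L\gets\emptyset$
\For{$t=1,2,\dots$}
\State Draw a new batch $(X,y)$, and let $S$ be the support of $z_t$
\State $\hat w\gets(X_S^\top X_S)^{-1}X_S^\top y$
\State $\alpha\gets X_S(X_S^\top X_S)^{-1}\hat w+(y-X_S\hat w)/n$; \ add $\ell_\alpha$ to $\mathcal L$
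\State $z_{t+1}\gets$ any solution of $\min_{z\in\Z}\max_{\ell\in\mathcal L}\ell(z)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. Let Assumption \ref{a1} hold, with $k/\log p\to\infty$, $\sigma^2\le k$ and $n\ge Ck$. Run Algorithm \ref{alg} for at most $p$ iterations. W.h.p.\ all but $C\log p\log k$ of the iterates satisfy
\[
m(z_t)\le C(\sigma\sqrt k+\lambda k).
\]
\end{theorem}
The proof is in Appendix \ref{app:alg}. The error is $o(k)$ under Assumption \ref{a3}. When the bound is below one, the most frequent among $O(\log p\log k)$ iterates is exactly $z^*$.

\subsection{Sample Size Selection}
Table \ref{tab} evaluates \eqref{eq:curve}. Splitting the data into batches costs almost no extra samples when $n\gg k$. The cost diverges as $n$ decreases to $2k$.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|c|c|}\hline
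Batch size $n$ & $3k$ & $4k$ & $10k$ & $100k$\\\hline
Critical number of batches $T/L$ & 6.52 & 2.22 & 0.345 & 0.0214\\\hline
Total samples $nT/(2kL)$ & 9.78 & 4.44 & 1.72 & 1.07\\\hline
\end{tabular}
\caption{Points on the asymptotic phase boundary.}\label{tab}
\end{table}

The lower bound applies directly to the stochastic algorithm of \cite{BL} run on disjoint batches. That algorithm stops at $z^*$ only if its master value reaches $f(z^*;B)$ for the current batch. If $5k/4\le n\le(1-\epsilon)n^*$, then w.h.p.\ it does not do so within $T$ iterations, from any warm start.

\section{Conclusions}
In Gaussian sparse regression, the sample size that a cut needs is set by the sparsity and by the number of batches. The limit is $2k\log(p/k)$ without resampling and $2k$ with it. The results are asymptotic, and they concern equal coefficient magnitudes and a diverging signal-to-noise ratio. The lower bounds do not cover semidefinite relaxations, or integer rounding cuts that involve the objective variable. We have not shown that the unmodified algorithm of \cite{BL} attains the threshold, and Algorithm \ref{alg} attains the limit $2k$ only up to a constant factor.

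\appendix
\section{Standard Facts and Proof of Lemma \ref{lem:basic}}\label{app:basic}
We use the following published facts.
\begin{itemize}
\item[(F1)] $\P(\chi^2_m\ge xm)\le e^{-m\psi(x)/2}$ for $x\ge1$, and $\P(\chi^2_m\le xm)\le e^{-m\psi(x)/2}$ for $x\le1$.
\item[(F2)] Let $Y$ be an $n\times m$ standard Gaussian matrix with $n\ge m$. Its singular values lie within $\sqrt m+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. For fixed $b\neq0$, $\|b\|^2/b^\top(Y^\top Y)^{-1}b\sim\chi^2_{n-m+1}$ \cite{Mu}.
\item[(F3)] The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement \cite{Ho}.
\item[(F4)] Take $M$ independent points with law $P$ and empirical law $P_M$, and a class of sets with shatter function $\mathfrak s$. With probability at least $1-\delta$, every set $E$ in the class satisfies
\[
|P_M(E)-P(E)|\le C\big(\sqrt{P(E)\zeta}+\zeta\big),\qquad \zeta=\frac{\log\mathfrak s(2M)+\log(8/\delta)}{M}
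\]
\cite[Theorem 5.1]{BBL}. Consider intersections of $q$ halfspaces, each involving a prescribed block of $n<2M$ coordinates. Sauer's lemma gives $\log\mathfrak s(2M)\le q(n+1)\log(2eM/(n+1))$.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We have $\|\alpha^*\|^2=\beta^\top G^{-1}\beta$ and $\log(pT)=o(k)$. So (i) and (ii) follow from (F1), (F2) and a union bound. For (iii), put $\nu=\lambda n$ and $S=S^*$. The tangent plane has $\alpha=(\nu I+X_SX_S^\top)^{-1}y$. Hence
\[
\|\alpha\|\le\|X_S(G+\nu I)^{-1}\beta\|+\sigma\|e\|/\nu\le\|\alpha^*\|+o(\sqrt{k/n}).
\]
Also $v_S-\beta=(G+\nu I)^{-1}(\sigma X_S^\top e-\nu\beta)$ has norm $O(\sigma+\lambda\sqrt k)=o(\sqrt k)$. Finally $f(z^*;B)=\nu\|\alpha\|^2+\|v_S\|^2=(1+o(1))k$.
\end{proof}

\section{Proof of Theorem \ref{thm:phase}}\label{app:phase}
Write $S=S^*$, and use superscripts for batches. We condition on $X_S$ and $e$ in all batches. The other columns remain independent standard Gaussian vectors.

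\subsection{Proof of Part (a)}
Let $\alpha^t$ define the tangent plane $\ell_t$ in batch $t$. For $j\notin S$, the variables $g_{tj}=(X^t_j)^\top\alpha^t/\|\alpha^t\|$ are independent standard normal. Fix a small $\eta>0$. Since $\psi$ is convex and $\psi(1)=0$, we have $\psi((1+\eta)s)\ge(1+\eta)\psi(s)$. By (F1), a set $J$ of $m$ indices outside $S$ satisfies
\[
\P\Big(\sum_{j\in J}g_{tj}^2>(1+\eta)sm\ \text{ for all }t\Big)\le e^{-(1+\eta)mL}.
\]
For $\eta k\le m\le k$ there are at most $(ep/m)^m\le e^{m(L+1+\log(1/\eta))}$ such sets. As $L\to\infty$, a union bound applies. Smaller sets can be enlarged to size $\lceil\eta k\rceil$. So w.h.p.\ every $J$ with $|J|\le k$ has a batch in which $\sum_Jg_{tj}^2\le(1+\eta)s(|J|+\eta k+1)$.

Now $\ell_t(z)=f(z^*;B_t)+\sum_{S\setminus z}v_j^2-\sum_{z\setminus S}v_j^2$, and $n-k\ge(1+\epsilon)sk$. Lemma \ref{lem:basic}(iii) gives, uniformly in $z\in\Z$,
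\[
\max_t\ell_t(z)\ge k+m(z)-\frac{1+\eta}{1+\epsilon}\big(m(z)+\eta k\big)-o(k).
\]
Since $\eta$ is arbitrary, $\max_t\ell_t(z)\ge k+\frac{\epsilon}{1+\epsilon}m(z)-o(k)$. At $z^*$ the maximum is $(1+o(1))k$, and both claims follow. \qed

\subsection{Proof of Part (b)}
Delete the term $\lambda n\|\alpha\|^2$ from all cuts, which only increases them. Appending rows to the batches then only enlarges the family of cuts. So we may assume $n=\lfloor(1-\epsilon)n^*\rfloor\ge5k/4$.

If $s\to\infty$, apply the lower bound of Theorem \ref{thm:exp} with $\rho=1-\epsilon$ and $h=1-\epsilon/2$. It is proved independently in Appendix \ref{app:exp}, for the same enlarged cuts. By Assumption \ref{a2} the only other case is that $s$ is bounded, so that $n=O(k)$. Constants may now depend on $\epsilon$ and on this bound. We construct a random support at which any one cut is large with exponentially small probability.

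\paragraph{Step 1: a pool of spurious features.}
Put $s'=\max\{1,(1-\epsilon/2)s\}$. In each batch let
\[
\Sigma=I+(s'-1)\,\alpha^*\alpha^{*\top}/\|\alpha^*\|^2 .
\]
Let $Q=\bigotimes_tN(0,\Sigma^t)$, and let $\Lambda$ be its density with respect to the standard Gaussian law on $\R^{nT}$. Under $Q$, $\log\Lambda$ has mean $T\psi(s')/2\le(1-\epsilon/2)L$, by convexity of $\psi$. Its variance is $T(s'-1)^2/2=O(T\psi(s))=O(L)$. So the event $\Lambda\le\Lambda_0:=e^{(1-\epsilon/4)L}$ has $Q$-probability $1-o(1)$.

Admit each $j\notin S$ to a pool $\Pool$ independently, with probability $(\Lambda/\Lambda_0)\mathbf 1\{\Lambda\le\Lambda_0\}$ evaluated at its column. W.h.p.\ $|\Pool|\ge ke^{\epsilon L/4}/2$, so $|\Pool|/n\to\infty$. Given $\Pool$, the admitted columns are independent, with a common law within $o(1)$ of $Q$ in total variation. By (F4), w.h.p.\ the following holds uniformly over the batches and all $\alpha$: the empirical law of $(v_j)_{j\in\Pool}$ agrees with $N(0,\alpha^\top\Sigma\alpha)$ on all intervals, up to $o(1)$.

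Let $m=\mu k$ be an integer, where $\mu$ tends to a small constant chosen below. Choose uniform $m$-subsets $A\subset S$ and $J\subset\Pool$ independently, and put $z=(S\setminus A)\cup J$. Let $\kappa=1-\epsilon/8$ and $\vartheta=(1/\kappa-1)/2$. If $\alpha^\top\Sigma\alpha=1$, the pool average of $e^{-\vartheta v_j^2}$ is $\kappa^{1/2}+o(1)$. By Markov's inequality, (F3) and scaling, every $\alpha$ satisfies
\begin{equation}\label{eq:null}
\P_J\Big(\sum_{j\in J}v_j^2<\kappa m\,\alpha^\top\Sigma\alpha\Big)\le e^{-m(\psi(\kappa)/2-o(1))}\le e^{-c_1k}.
\end{equation}

\paragraph{Step 2: a cheap fractional fit.}
Fix a batch and define
\[
r=\kappa s'\|\alpha^*\|^2,\qquad b=\kappa ms'G^{-1}\beta,\qquad w=\frac{\beta-b}{1-\mu}.
\]
Since $n-k\le(1-\epsilon)sk$, Lemma \ref{lem:basic} gives $1+\epsilon/4\le r\le C$ and $\|b\|\le C\mu\sqrt k$. Write $\|u\|_*^2=u^\top\Sigma^{-1}u\le\|u\|^2$. We have $\beta^\top b=mr$ and $X_Sb=\kappa ms'\alpha^*$, so $\|X_Sb\|_*^2=\kappa m^2r$. For small enough $\mu$ there is therefore $c_0>0$ with
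\begin{equation}\label{eq:cheap}
(1-\mu)\|w\|^2+\frac{\|X_Sb\|_*^2}{\kappa m}=k\big(1-\mu(r-1)+O(\mu^2)\big)\le(1-3c_0)k .
\end{equation}

We also need $w$ to be spread out. The law of $G^{-1}\beta$ is invariant under rotations that fix $\beta$. So $w/\sqrt k$ is a combination, with bounded coefficients, of $\beta/\sqrt k$ and a uniform unit vector in $\beta^\perp$. Represent the latter as a normalized projected Gaussian vector. Then (F1) and a union bound over subsets and batches give, for each fixed $\theta\in(0,1)$, w.h.p.
\begin{equation}\label{eq:spread}
\sum_{j\in I}w_j^2\le C\theta\log(e/\theta)\,k\qquad\text{for all }I\subset S\text{ with }|I|\le\theta k .
\end{equation}

\paragraph{Step 3: each cut handles few supports.}
Let $c\le c_1$ be small. Suppose that a cut satisfies $\ell_\alpha(z)\ge(1-c_0)k$ with probability at least $2e^{-ck}$. Remove the event in \eqref{eq:null}. This leaves an event $E$ of probability at least $e^{-ck}$. Put $a_j=\P(j\in A\mid E)$. Averaging over $E$ gives
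\begin{equation}\label{eq:avg}
(1-c_0)k\le2y^\top\alpha-\sum_{j\in S}(1-a_j)v_j^2-\kappa m\,\alpha^\top\Sigma\alpha .
\end{equation}

A product of $k$ Bernoulli$(\mu)$ variables has sum $m$ with probability at least $1/(k+1)$. So the law of $A$ given $E$ has relative entropy at most $ck+\log(k+1)$ from that product. Superadditivity of relative entropy and Pinsker's inequality give $\sum_j(a_j-\mu)^2\le ck$ for large $k$. If $c\le\theta^3$, at most $\theta k$ indices have $|a_j-\mu|>\theta$. By \eqref{eq:spread},
\[
\sum_j|a_j-\mu|\,w_j^2\le\delta k,\qquad\delta=C\theta\log(e/\theta).
\]

With $\circ$ denoting the entrywise product, write
\[
y=X_S\big((1-a)\circ w\big)+u,\qquad u=X_Sb+X_S\big((a-\mu)\circ w\big)+\sigma e .
\]
Then $\|u-X_Sb\|\le(C\sqrt\delta+o(1))k$. Use $2w_jv_j\le w_j^2+v_j^2$ and $2u^\top\alpha\le\|u\|_*^2/(\kappa m)+\kappa m\,\alpha^\top\Sigma\alpha$. By \eqref{eq:cheap}, the right side of \eqref{eq:avg} is at most
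\[
\sum_j(1-a_j)w_j^2+\frac{\|u\|_*^2}{\kappa m}\le\big(1-3c_0+C'\sqrt\delta+o(1)\big)k ,
\]
where $C'$ does not depend on $\theta$. For small $\theta$ this contradicts \eqref{eq:avg}.

Thus every cut reaches $(1-c_0)k$ at $z$ with probability less than $2e^{-ck}$. Hence $K(1-c_0)\ge e^{ck}/2$, and decreasing $c$ gives the stated form. \qed

\section{Proofs of Theorem \ref{thm:exp} and Proposition \ref{prop:bigM}}\label{app:exp}
Here $s\to\infty$, so $nT=(\rho+o(1))\,2kL$.

\begin{lemma}\label{lem:pool}
Fix $0<\tau_0<1/\rho$ and put $\omega=\sqrt{\tau_0n/k}$. For unit vectors $d=(d^1,\dots,d^T)$ let
\[
\Pool(d)=\{j\notin S^*:\ (X_j^t)^\top d^t\in[\omega,\omega+1]\ \text{ for all }t\}.
\]
W.h.p.\ the following hold uniformly in $d$, $t$ and $\alpha$. First, $|\Pool(d)|/k\to\infty$. Second, delete any $k$ or fewer elements of $\Pool(d)$, and draw $j$ uniformly from the rest. With $x=\alpha^\top d^t$, the law of $(X_j^t)^\top\alpha$ agrees on all intervals, up to $o(1)$, with that of
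\[
\zeta x+g\sqrt{\|\alpha\|^2-x^2}.
\]
Here $g$ is standard normal, and $\zeta$ is an independent standard normal conditioned to lie in $[\omega,\omega+1]$.
\end{lemma}
\begin{proof}
Since $\omega\to\infty$, a column belongs to a given pool with probability
\[
\pi=e^{-T(\omega^2/2+O(\omega))}=e^{-(\rho\tau_0+o(1))L}.
\]
So $(p-k)\pi\ge ke^{cL}$. Given membership, its inner product with $\alpha$ has exactly the stated law. The events involved are intersections of at most $2T+2$ halfspaces, so their log-shatter function is $O(nTL)=O(kL^2)=o(p\pi)$. By (F4), all their empirical frequencies are accurate to $o(\pi)$. Deleting $k=o(p\pi)$ columns does not affect this.
\end{proof}

\subsection{Proof of the Lower Bound}
Fix $D$ with $1<D<1-h+he^{1/\rho-1/h}$, and put $a=1-1/D$. For $R\ge0$ define
\[
\tau(R)=R+\log\big(1+(D-1)R\big),\qquad c(R)=\frac a{1+aR}.
\]
Direct calculation, using $1-Rc=1/(1+aR)$, gives
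\begin{equation}\label{eq:ric}
\frac1{\tau'(R)}=1-c=R(2c-c^2)-R^2c^2+\frac{(1-Rc)^2}{D},\qquad c=c(R).
\end{equation}
The condition on $D$ says that $\tau(1/h)<1/\rho$. Choose $H>H'>1/h$ with $\tau_0:=\tau(H)<1/\rho$. Take $\omega$ as in Lemma \ref{lem:pool}, and put $\Delta=\tau_0/k=\omega^2/n$. Define $R_i$ by $\tau(R_i)=\tau_0-i\Delta$, so that $R_0=H$ and $R_k=0$. Let $c_i=c(R_i)$.

\paragraph{Step 1: a random support.}
Fix data satisfying Lemmas \ref{lem:basic} and \ref{lem:pool}. In each batch start from $d_0=y/\|y\|$. For $i=0,\dots,k-1$, draw an unused index $j_{i+1}$ uniformly from $\Pool(d_i)$, and in each batch set
\[
d_{i+1}=\frac{d_i-c_i\omega X_{j_{i+1}}/n}{\|d_i-c_i\omega X_{j_{i+1}}/n\|}.
\]
The squared denominator is $1-\Delta(2c_i-c_i^2+o(1))$, by the definition of the pool and Lemma \ref{lem:basic}(ii). Let $z=\{j_1,\dots,j_k\}$.

Fix any batch and any $\alpha\ne0$. Put $V_i=X_{j_i}^\top\alpha$ and $U_i=\omega\,d_i^\top\alpha$. Then
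\begin{equation}\label{eq:U}
U_{i+1}^2=(U_i-c_i\Delta V_{i+1})^2\big(1+\Delta(2c_i-c_i^2+o(1))\big).
\end{equation}
If $\ell_\alpha(z)\ge hk$, then $2y^\top\alpha\ge hk+\sum_iV_i^2$, and so $(y^\top\alpha)^2\ge hk\sum_iV_i^2$. As $\|y\|^2=(1+o(1))nk$, this implies the event
\[
E:\qquad\sum_{i=1}^kV_i^2\le H'U_0^2/\Delta .
\]
We show that $\P(E)\le D^{-k/2}e^{o(k)}$, uniformly in the batch and in $\alpha$.

The event $E$ is invariant under scaling of $\alpha$. Normalize so that $\max\{\|\alpha\|,|U_0|/C_1\}=1$, where $C_1$ is a large constant. On $E$, Cauchy--Schwarz gives $\Delta\sum_i|V_i|\le\sqrt{H'\tau_0}\,|U_0|$. By \eqref{eq:U}, on $E$ all $|U_i|$ are at most a constant $C_2$.

\paragraph{Step 2: a potential.}
Define
\[
W_i=\sum_{l\le i}V_l^2+R_iU_i^2/\Delta .
\]
On $E$ we have $W_k-W_0\le-(H-H')U_0^2/\Delta$. Consider a step with $|U_i|\le C_2$, and write $R,c,U,V$ for $R_i,c_i,U_i,V_{i+1}$. We have $R_{i+1}=R-\Delta(1-c+o(1))\ge0$ and $(U-c\Delta V)^2\ge U^2-2c\Delta UV$. Therefore \eqref{eq:U} and \eqref{eq:ric} give
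\begin{align*}
W_{i+1}-W_i&\ge V^2-2RcUV+\big(R(2c-c^2)-(1-c)\big)U^2-o(1)(U^2+V^2)\\
&\ge(1-o(1))(V-RcU)^2-\frac{(1-Rc)^2U^2}{D}-o(1).
\end{align*}

Put $\vartheta=(D-1)/2$ and $u=1+2\vartheta\|\alpha\|^2\in[1,D]$. Apply Lemma \ref{lem:pool} with $x=U/\omega=o(1)$. The function $e^{-\vartheta(V-RcU)^2}$ is bounded and Lipschitz, and its superlevel sets are intervals. Up to $o(1)$, its conditional expectation is thus the same as for $V\sim N(U,\|\alpha\|^2)$, namely
\[
u^{-1/2}\exp\big(-\vartheta(1-Rc)^2U^2/u\big).
\]
Replacing $\vartheta$ by $(1-o(1))\vartheta$ changes the function uniformly by $o(1)$. Since $u\le D$ and $U$ is bounded,
\[
\E\big[e^{-\vartheta(W_{i+1}-W_i)}\,\big|\,j_1,\dots,j_i\big]\le u^{-1/2}+o(1)\qquad\text{when }|U_i|\le C_2 .
\]

\paragraph{Step 3: conclusion.}
Apply Markov's inequality to $\prod_{i<k}\mathbf 1\{|U_i|\le C_2\}e^{-\vartheta(W_{i+1}-W_i)}$. This yields
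\[
\P(E)\le\big(u^{-1/2}+o(1)\big)^k\exp\big(-\vartheta(H-H')U_0^2\,k/\tau_0\big).
\]
If $\|\alpha\|=1$, then $u=D$. Otherwise $|U_0|=C_1$, and the last factor is at most $D^{-k/2}$ when $C_1$ is large. In both cases $\P(E)\le D^{-k/2}e^{o(k)}$. Some cut must reach $hk$ at every support, so $K(h)\ge D^{k/2}e^{-o(k)}$. Let $D$ increase to its limit. \qed

\subsection{Proof of the Upper Bound}
Fix $H>1$ and $\eta>0$ with $(1+\eta)H<1/h$. In each batch let $\Pi$ project onto the orthogonal complement of the columns of $X_{S^*}$ and $e$. Its rank is $n'=n-k-1$. We use cuts with
\[
\alpha=h(\alpha^*+b\xi),\qquad\xi\sim N(0,\Pi/n'),
\]
where $b$ ranges over a finite set independent of $p$.

Let $J=z\setminus S^*$. If $\|\xi\|^2\le2$, then $\lambda n=o(k)$ and $\sigma^2=o(k)$ give
\[
\ell_\alpha(z)\ge2hk-h^2(k-|J|)-h^2\|X_J^\top(\alpha^*+b\xi)\|^2-o(k).
\]
If $|J|<m_0:=\lceil(1-h)k/2\rceil$, enlarge $J$ to $m_0$ indices outside $S^*$. Let $m\in[m_0,k]$ be the resulting size. In either case, for large $p$, $\ell_\alpha(z)\ge hk$ follows from
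\begin{equation}\label{eq:goal}
\|X_J^\top(\alpha^*+b\xi)\|^2\le(1+\eta)Hm .
\end{equation}

\paragraph{Step 1: every $J$ has a good batch.}
Define
\[
q=X_J^\top\alpha^*,\qquad\Gamma=X_J^\top\Pi X_J/n',\qquad\theta=\frac{\|q\|^2}m,\qquad u=\frac{\|q\|^2}{q^\top\Gamma^{-1}q}.
\]
Given $X_{S^*}$ and $e$, the vector $q$ and the matrix $\Gamma$ are independent. By (F2), $\theta\sim\|\alpha^*\|^2\chi^2_m/m$ and $u\sim\chi^2_{n'-m+1}/n'$ are independent. Since $n/k\to\infty$ and $m\le k$, (F1) gives, for fixed $\theta_0\ge0$ and $u_0\in(0,1]$,
\[
\P(\theta>\theta_0)\le e^{-\frac{mn}{2k}(\theta_0-o(1))},\qquad\P(u<u_0)\le e^{-\frac{mn}{2k}(\psi(u_0)-o(1))}.
\]

Put $Y=1/\rho+2\eta$. For integers $1\le i\le Y/\eta$, let $\theta_i=i\eta$, and define $u_i\in(0,1]$ by $\theta_i+\psi(u_i)=Y$. Call a batch \emph{good} for $J$ if $\theta\le\theta_i$ and $u\ge u_i$ for some $i$. If it is not good, then either $\theta>Y-\eta$, or $\theta>\theta_i-\eta$ and $u<u_i$ for $i=\lceil\theta/\eta\rceil$. This has probability at most $\exp(-\frac{mn}{2k}(Y-\eta-o(1)))$.

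So all $T$ batches fail with probability at most $e^{-mL(1+\rho\eta-o(1))}$. There are at most $e^{m(L+O(1))}$ sets of each size $m\in[m_0,k]$. Hence w.h.p.\ every $J$ has a good batch. Fix such data.

\paragraph{Step 2: the chance that one cut works.}
Take a good batch for $J$, with index $i$. If $\theta_i\le H$, then $b=0$ gives \eqref{eq:goal}. Otherwise put
\[
r=H/\theta_i,\qquad d^2=H(1-r),\qquad b^2=d^2+(1-r)^2\theta_i/u_i .
\]
The vector $Z=bX_J^\top\xi$ has law $P=N(0,b^2\Gamma)$. Compare it with $Q=N(-(1-r)q,\,d^2\Gamma)$. By Lemma \ref{lem:basic}(ii), $\operatorname{tr}\Gamma\le(1+o(1))m$. Thus
\[
\E_Q\|q+Z\|^2\le(r^2\theta_i+d^2+o(1))m=(H+o(1))m .
\]
By Markov's inequality, \eqref{eq:goal} has $Q$-probability bounded away from zero.

Under $Q$, $\log(dQ/dP)$ has variance $O(k)$. Its mean is
\[
\frac m2\Big(\frac{d^2}{b^2}-1+\log\frac{b^2}{d^2}\Big)+\frac{(1-r)^2\,q^\top\Gamma^{-1}q}{2b^2}\le\frac m2\log\frac{b^2}{d^2}.
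\]
Using $1+\log x\le x$ with $x=u_ie^{Y-H}$, we get
\[
\frac{b^2}{d^2}=1+\frac{\theta_i/H-1}{u_i}=1-\frac1H+\frac{Y-H+1+\log u_i}{Hu_i}\le D':=1-\frac1H+\frac{e^{Y-H}}H .
\]
By Chebyshev's inequality and a change of measure, \eqref{eq:goal} has $P$-probability at least $D'^{-k/2}e^{-o(k)}$. Requiring $\|\xi\|^2\le2$ removes only $e^{-cn}$, which is negligible because $n/k\to\infty$.

\paragraph{Step 3: covering.}
For each batch and each $b$, draw $D'^{k/2}e^{o(k)}$ independent vectors $\xi$. The factor $e^{o(k)}$ absorbs $k\log p$, so we can make the probability that a given support is missed smaller than $p^{-k}$. Some realization therefore handles every support. As $T=e^{o(k)}$, we obtain $K(h)\le D'^{k/2}e^{o(k)}$. Finally let $\eta\to0$ and $H\to1/h$. \qed

\subsection{Proof of Proposition \ref{prop:bigM}}
Choose $\tau_0\in(1/h,1/\rho)$ and $\eta\in(0,1/2)$ with $(1-2\eta)^2\tau_0>1/h$. Let $d=y/\|y\|$ in each batch, and let $z$ be a uniform $k$-subset of $\Pool(d)$. A cut with $d^\top\alpha\le0$ is nonpositive, so assume $U=\omega\,d^\top\alpha>0$.

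There is $C=C(\eta)$ such that every Gaussian variable $V$ with mean in $[U,2U]$ satisfies $\E\min\{|V|,CU\}\ge(1-\eta)U$. Indeed, if its standard deviation exceeds $U/\eta$, then $\P(|V|<U)\le\eta$. Otherwise $\E|V|\ge U$, and truncation at a large $CU$ loses at most $\eta U$.

By Lemma \ref{lem:pool}, (F3) and Hoeffding's inequality, $\sum_{j\in z}|v_j|\ge(1-2\eta)kU$ except with probability $e^{-ck}$. Put $w_0=\|y\|/((1-2\eta)k\omega)$. Then $w_0^2<h$ for large $p$, so $w_0\le M$. Outside the exceptional event, the strengthened cut is at most
\[
2y^\top\alpha-\sum_{j\in z}(2w_0|v_j|-w_0^2)\le kw_0^2<hk .
\]
Hence at least $e^{ck}$ cuts are needed. \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
Fix the current support $S$ and another support $z$. Put $m_0=m(S)$ and $m=m(z)$, and suppose $1\le m_0\le2m$. We first analyze the new cut with $\sigma=0$ and without the term $\lambda n\|\alpha\|^2$.

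Let $A=S^*\setminus S$ and $\xi=X_A\beta_A\sim N(0,m_0I)$. Let $\Pi$ project onto the orthogonal complement of the columns of $X_S$. By (F1) and (F2), except with probability $Ce^{-3k}$,
\[
X_S^\top X_S\succeq\tfrac n2I,\qquad\|(I-\Pi)\xi\|^2\le Ckm_0,\qquad\big|\|\Pi\xi\|^2/n-m_0\big|\le Cm_0\sqrt{k/n}.
\]
Then $v_S=\hat w$ satisfies $\|\hat w-\beta_S\|^2\le Cm_0k/n$, and $\|\alpha\|^2\le Ck/n$. The component of $v_A-\beta_A$ along $\beta_A$ is
\[
\frac{\xi^\top\alpha-m_0}{\sqrt{m_0}}=\frac{\beta_S^\top(\hat w-\beta_S)+\|\hat w-\beta_S\|^2+\|\Pi\xi\|^2/n-m_0}{\sqrt{m_0}} .
\]
Given $X_S$, the term $\beta_S^\top(\hat w-\beta_S)/\sqrt{m_0}$ is centered Gaussian with variance at most $2k/n$. Given $X_S$ and $\xi$, the other components of $v_A$ and the $v_j$ with $j\in z\setminus(S\cup S^*)$ are independent $N(0,\|\alpha\|^2)$. There are at most $3m$ of them. So, except with probability $Ce^{-3k}+3e^{-5m}$,
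\[
\sum_{j\in S^*\cup z}(v_j-\beta_j)^2\le Cmk/n\le m/8,
\]
provided $n/k$ exceeds a large constant. For $j\in S^*$ we have $v_j^2\ge\frac12-(v_j-\beta_j)^2$. Hence
\[
\ell_\alpha(z)=k-\sum_{S^*}(v_j-\beta_j)^2+\sum_{S^*\setminus z}v_j^2-\sum_{z\setminus S^*}v_j^2\ge k+m/4 .
\]
The same identity gives $\ell_\alpha(z^*)\le k$ for every $S$.

Now restore the noise and the ridge term. Except with probability $Ce^{-3k}$, the linear map $y\mapsto\alpha$ has norm at most $2/n$, and $\|X_z\|$, $\|X_{S^*}\|$ and $\|e\|$ are at most $C\sqrt n$. The values $\ell_\alpha(z)$ and $\ell_\alpha(z^*)$ then change by at most $\Delta=C(\sigma\sqrt k+\lambda k)$. This has two consequences.

First, w.h.p.\ all of the at most $p$ cuts have $\ell(z^*)\le k+\Delta$, so every master value is at most $k+\Delta$. Second, suppose $m(z)>8\Delta$ and $1\le m(S)\le2m(z)$. Conditionally on the past, the new cut has $\ell(z)>k+\Delta$ with probability at least $1-e^{-m(z)}$. After such a cut, $z$ is never returned.

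Divide the supports with $m(z)>8\Delta$ into classes $2^i\le m(z)<2^{i+1}$. A given $z$ survives the first $\lceil3\log p\rceil$ visits to its class with probability at most $p^{-3m(z)}$. There are at most $p^{2m}$ supports with $m(z)=m$. So w.h.p.\ no class is visited more than $\lceil3\log p\rceil$ times. There are at most $1+\log_2k$ classes, which proves the theorem. \qed

\end{document}
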